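# Integration–Based Estimation at Vanishing Scale: One, Two, and Three or More Continuous Regressors

Claude

*Autonomous unpublished manuscript*

We study the integration–based robust regression estimator of Jun, Pinkse, and Wan (2011) as its scale parameter $\alpha$ tends to zero. With a single continuous regressor the limit is known to be inconsistent. We show that this failure is due to low dimension. We assume i.i.d. data, conditionally symmetric errors with three moments, and a positive continuous joint density that satisfies a tail bound. With three or more continuous regressors, with or without a constant, the estimator is $\sqrt n$–consistent and asymptotically normal uniformly over bounded sets of $\alpha\ge0$. With two regressors and no constant it is asymptotically normal along every sequence $\alpha_n\to0$, at the rate $\{n/\log\min(n,\alpha_n^{-1/2})\}^{1/2}$. With one regressor and no constant the rate is $n^{1/2}\alpha_n^{1/4}$, provided that this diverges. All variances are explicit. For centered Gaussian regressors independent of the errors, the efficiency at $\alpha=0$ relative to least squares increases to one with the number of regressors.

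## 1. INTRODUCTION

We ask whether the integration–based estimator of Jun, Pinkse, and Wan (2011, henceforth JPW) remains consistent when its scale parameter vanishes. In the model $y_i=x_i^\top\theta_0+u_i$ with $x_i\in\mathbb R^d$, their estimator is

$$\hat\theta_\alpha=\frac{\int\theta\exp\{-\alpha\hat{\mathscr Q}(|y_i-x_i^\top\theta|^2)\}d\theta}{\int\exp\{-\alpha\hat{\mathscr Q}(|y_i-x_i^\top\theta|^2)\}d\theta},\tag{1}$$

where $\hat{\mathscr Q}$ is a sample quantile such as the median. For fixed $\alpha>0$, JPW establish a high *breakdown point*, a bounded *influence function*, and $\sqrt n$–asymptotic normality. Changing $\alpha$ amounts to changing the units of $y_i$, so a practitioner can use a very small $\alpha$ without intending to.

As $\alpha\to\infty$ one obtains the *least median of squares* estimator of Rousseeuw (1984), which converges at the rate $\sqrt[3]n$ (Kim and Pollard, 1990). Diverging scale parameters are the subject of Chernozhukov and Hong (2003) and Jun, Pinkse, and Wan (2015). For $\alpha\to0$, the only result that we know of is theorem 7 of JPW. It covers $d=1$, where the limit is $y_i/x_i$ for a single observation $i$, and hence is inconsistent if the regressor is continuous.

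The scalar case turns out to be a poor guide. Table 1 summarizes our results, with $h_n=\sqrt{\alpha_n}+1/n$.

| Continuous regressors | Constant | Rate as $\alpha_n\to0$ | Rate at $\alpha=0$ | Theorem |
|---|---|---|---|---|
| one | no | $\sqrt{nh_n}$, if this diverges | inconsistent (JPW) | 5 |
| one | yes | at least $\sqrt{nh_n}$ | at most $\max_i\lVert x_i\rVert$ | 2, 6 |
| two | no | $\sqrt{n/\log(1/h_n)}$ | $\sqrt{n/\log n}$ | 4 |
| two | yes | at least $\sqrt{n/\log(1/h_n)}$ | at least $\sqrt{n/\log n}$ | 2 |
| three or more | either | $\sqrt n$ | $\sqrt n$ | 3 |

TABLE 1. Convergence rates under assumptions A and B. The exact rates come with normal limits. In the second and fourth rows we only have bounds.

The intuition, absent a constant, is as follows. For small $\alpha$ the integrals in (1) are dominated by distant values of $\theta$. Far out in direction $\omega$ only one error matters, that of the observation with the median value of $|x_i^\top\omega|$. Two directions at a small angle $\delta$ select the same observation with probability of order $1/(1+n\delta)$. Averaging over directions suggests a variance of order $\int_0^1\delta^{d-2}(1+n\delta)^{-1}d\delta$. This is of order $(\log n)/n$ if $d=2$ and $1/n$ if $d\ge3$.

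Related ideas appear elsewhere. Hong (2009) shows that the pathwise derivative of a sample quantile, which also rests on one observation, is inconsistent. He restores consistency by averaging over independent batches, whereas (1) averages over directions within one sample. Durocher, Leblanc, and Skala (2017) represent the projection median by weights that record how often each point is a directional median, and our weights are a regression counterpart of theirs. The integral that separates $d=2$ from $d\ge3$ is the energy integral of the projection theorems of geometric measure theory (Kaufman, 1968; Mattila, 1995, chapter 9). Our linearization uses the inequality of Efron and Stein (1981). It replaces the quantile expansion of JPW, whose remainder would here have to be divided by $\sqrt{\alpha_n}$.

Section 2 derives the limit estimator, section 3 contains the asymptotic results, and section 4 concerns efficiency. All proofs are in the appendices.

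## 2. ESTIMATOR

Fix $0<q<1$, let $N=\lfloor qn\rfloor+1$, and let $\hat{\mathscr Q}$ be the $N$–th order statistic. For $t\in\mathbb R^d$ and $v\in\mathbb R^n$ put $\hat M(t,v)=\hat{\mathscr Q}(|x_i^\top t-v_i|)$ and

$$\hat S(v)=\int t\exp\{-\hat M^2(t,v)\}dt,\qquad \hat Z(v)=\int\exp\{-\hat M^2(t,v)\}dt.$$

With $\epsilon=\sqrt\alpha$ and $\mathbf u=(u_1,\dots,u_n)$, the substitution $t=\epsilon(\theta-\theta_0)$ gives

$$\hat\theta_\alpha-\theta_0=\frac{\hat S(\epsilon\mathbf u)}{\epsilon\hat Z(\epsilon\mathbf u)}.\tag{2}$$

Let $\hat K=\{t:\hat M(t,0)\le1\}$, let $\hat K_i$ be the part of $\hat K$ on which $|x_i^\top t|=\hat M(t,0)$, and let $|\cdot|$ applied to a set denote its volume.

**Theorem 1.** *Suppose that $\pm x_1,\dots,\pm x_n$ are distinct and that every hyperplane through the origin contains fewer than $N$ of the $x_i$'s. Then*

$$\hat\theta_0:=\lim_{\alpha\downarrow0}\hat\theta_\alpha=\sum_{i=1}^nw_iy_i,\qquad w_i=\frac{d+2}{|\hat K|}\Big(\int_{\hat K_i}tt^\top dt\Big)x_i.\tag{3}$$

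*Moreover, $\sum_iw_ix_i^\top=I_d$ and $x_i^\top w_i=d|\hat K_i|/|\hat K|$.*

So $\hat\theta_0$ is a linear estimator, unbiased given the regressors if the errors have conditional mean zero. The leverage of an observation is proportional to its share of the volume of $\hat K$. If $d=1$ then one observation has all of that volume, which is the case found by JPW.

## 3. ASYMPTOTICS

From here on $\{\alpha_n\}$ is a deterministic sequence of nonnegative numbers. In particular, $\alpha_n=0$ is allowed.

**Assumption A.** *Either $x_i=z_i$ or $x_i=(1,z_i^\top)^\top$, where $z_i\in\mathbb R^p$ and $p\ge1$. The pairs $(z_i,u_i)$ are i.i.d. with a density $f(z,u)$ that is continuous, positive everywhere, and even in $u$.*

Like JPW, we require conditional symmetry and permit heteroskedasticity. We need neither unimodality nor derivatives of $f$, but we exclude discrete regressors other than the constant.

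**Assumption B.** *$f(z,u)\le(1+\|z\|)^{-p-1}\bar f(u)$ for a bounded function $\bar f$ with $\int|u|^3\bar f(u)du<\infty$.*

Assumption B accommodates Cauchy regressors. Some moment condition on the errors is to be expected, because $\hat\theta_0$ is linear.

Our first result bounds the estimation error in all cases. Recall that $h_n=\sqrt{\alpha_n}+1/n$.

**Theorem 2.** *Let assumptions A and B hold and let $\{\alpha_n\}$ be bounded. Then $\hat\theta_{\alpha_n}-\theta_0=O_p(\sqrt{\kappa_n/n})$, where $\kappa_n=1/h_n$ if $p=1$, $\kappa_n=\log(2+1/h_n)$ if $p=2$, and $\kappa_n=1$ if $p\ge3$.*

The limit distributions require some notation. Let $G_{t,e}$ be the distribution function of $|x_i^\top t-eu_i|$, let $m(t,e)$ be its $q$–quantile, and let $g(t,e)$ be its density at that quantile. We omit $e$ when it is zero. Put

$$\psi(r)=2r\exp(-r^2),\qquad Z_e=\int\exp\{-m^2(t,e)\}dt.$$

For $\alpha=\epsilon^2>0$ the influence function of JPW can be written as

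$$\mathscr I_\alpha(x,u)=\frac1{\epsilon Z_\epsilon}\int t\,\frac{\psi\{m(t,\epsilon)\}}{g(t,\epsilon)}\,I\{|x^\top t-\epsilon u|\le m(t,\epsilon)\}dt.\tag{4}$$

Its counterpart at zero is

$$\mathscr I_0(x,u)=\lim_{\eta\downarrow0}\frac u{\eta Z_0}\int t\,\psi(x^\top t)\,I\{q<G_t(|x^\top t|)<q+\eta\}dt.\tag{5}$$

Let $\mathscr V_\alpha$ be the variance of $\mathscr I_\alpha(x_i,u_i)$. Finally, let $f_{t,t'}$ be the density of $(x_i^\top t,x_i^\top t',u_i)$ and

$$H(t,t')=\sum_{\iota,\iota'=\pm1}\iota\iota'\int u^2f_{t,t'}\{\iota m(t),\iota'm(t'),u\}du.$$

**Theorem 3.** *Let assumptions A and B hold with $p\ge3$. Then the limit in (5) exists in mean square, and*

$$\mathscr V_0=\frac1{Z_0^2}\iint tt'^\top\frac{\psi\{m(t)\}\psi\{m(t')\}}{g(t)g(t')}H(t,t')\,dt\,dt'.\tag{6}$$

*If $\alpha_n\to\alpha\in[0,\infty)$ then*

$$\sqrt n(\hat\theta_{\alpha_n}-\theta_0)=\frac1{\sqrt n}\sum_{i=1}^n\mathscr I_\alpha(x_i,u_i)+o_p(1)\xrightarrow{d}N(0,\mathscr V_\alpha).$$

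*Further, $\mathscr V_\alpha$ is continuous on $[0,\infty)$, and the Prokhorov distance between the distribution of $\sqrt n(\hat\theta_\alpha-\theta_0)$ and $N(0,\mathscr V_\alpha)$ tends to zero uniformly on bounded sets of $\alpha\ge0$.*

For fixed $\alpha>0$ this is the limit distribution in JPW. What is new is the endpoint and the uniformity: with three continuous regressors, no deterministic choice of $\alpha$ is too small for $\sqrt n$–consistency.

Two regressors is the boundary case. Let $K=\{t:m(t)\le1\}$. Lemma A4 shows that, absent a constant, $m$ is continuously differentiable at all $t\neq0$.

**Theorem 4.** *Let assumptions A and B hold with $d=p=2$, and let $\alpha_n\to0$. Then*

$$\sqrt{\frac n{\log(1/h_n)}}\,(\hat\theta_{\alpha_n}-\theta_0)\xrightarrow{d}N\Big(0,\frac{\Sigma}{|K|^2}\Big),\qquad\Sigma=4\int_{\|\omega\|=1}\frac{\gamma(\omega)\,\omega\omega^\top}{m^6(\omega)g^2(\omega)}d\omega,$$

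*where $d\omega$ is arc length and $\gamma(\omega)=\int u^2[f\{\nabla m(\omega),u\}+f\{-\nabla m(\omega),u\}]du$.*

The limit variance depends on the conditional error variance only along the curve $\omega\mapsto\nabla m(\omega)$, a set of regressor values of probability zero. This curve is the envelope of the lines $x^\top\omega=m(\omega)$. An observation close to it can be the sample quantile for unusually many directions.

With one regressor, the cost of a small $\alpha$ is polynomial.

**Theorem 5.** *Let assumptions A and B hold with $d=p=1$, and let $\alpha_n\to0$ and $n^2\alpha_n\to\infty$. Write $m_1=m(1)$, $g_1=g(1)$, and $\gamma_1=\int|u|\{f(m_1,u)+f(-m_1,u)\}du$. Then*

$$n^{1/2}\alpha_n^{1/4}(\hat\theta_{\alpha_n}-\theta_0)\xrightarrow{d}N\Big(0,\frac{(16-7\sqrt2)\gamma_1}{8\sqrt\pi\,g_1^2m_1^3}\Big).$$

The last result of this section shows that a constant cannot replace a continuous regressor in theorem 4.

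**Theorem 6.** *Let assumptions A and B hold with $p=1$ and $d=2$. Then for some $c>0$,*

$$\liminf_{n\to\infty}\mathbb P\big(\|\hat\theta_0-\theta_0\|\ge c/\max_i|z_i|\big)\ge1/3.$$

So in a simple regression on a constant and a normal regressor, $\hat\theta_0$ converges no faster than $\sqrt{\log n}$.

## 4. EFFICIENCY

We now compare $\hat\theta_0$ with least squares. Let $\tau=\Phi^{-1}\{(1+q)/2\}$, and let $\mathrm{He}_k$ be the monic Hermite polynomials orthogonal under the standard normal distribution.

**Theorem 7.** *Let assumptions A and B hold with $d=p\ge3$. Suppose that $x_i\sim N(0,\Omega)$ is independent of $u_i$, which has variance $\varsigma^2$. Then $\mathscr V_0=\varsigma^2\Omega^{-1}/\mathscr E_d$, where*

$$\frac1{\mathscr E_d}=1+\sum_{j=1}^\infty\frac{\mathrm{He}_{2j+1}^2(\tau)}{\tau^2\,2^jj!\,(d+2)(d+4)\cdots(d+2j)}=1+\frac{(3-\tau^2)^2}{2(d+2)}+O(d^{-2}).\tag{7}$$

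*In particular, $\mathscr E_d$ increases to one as $d\to\infty$.*

For $q=0.5$ the efficiency $\mathscr E_d$ is approximately 0.30, 0.71, 0.85, and 0.94 at $d=3,10,20,50$. For $d=2$ and the same design, the variance in theorem 4 is $2\varsigma^2\exp(\tau^2/2)\Omega^{-1}/(\pi\tau^2)$.

Being linear, $\hat\theta_0$ is not itself robust. But $\mathscr V_\alpha$ is continuous at zero by theorem 3. In the setting of theorem 7, a small fixed $\alpha>0$ therefore gives an efficiency arbitrarily close to $\mathscr E_d$, together with a bounded influence function and the breakdown point established by JPW.

## REFERENCES CITED

CHERNOZHUKOV, V., AND H. HONG (2003): "An MCMC approach to classical estimation," *Journal of Econometrics*, 115, 293–346.

DUROCHER, S., A. LEBLANC, AND M. SKALA (2017): "The projection median as a weighted average," *Journal of Computational Geometry*, 8, 78–104.

EFRON, B., AND C. STEIN (1981): "The jackknife estimate of variance," *Annals of Statistics*, 9, 586–596.

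HONG, L. J. (2009): "Estimating quantile sensitivities," *Operations Research*, 57, 118–130.

JUN, S. J., J. PINKSE, AND Y. WAN (2011): "$\sqrt n$–consistent robust integration–based estimation," *Journal of Multivariate Analysis*, 102, 828–846. Theorem numbers refer to the April 2010 version.

——— (2015): "Classical Laplace estimation for $\sqrt[3]n$–consistent estimators: improved convergence rates and rate–adaptive inference," *Journal of Econometrics*, 187, 201–216.

KAUFMAN, R. (1968): "On Hausdorff dimension of projections," *Mathematika*, 15, 153–155.

KIM, J., AND D. POLLARD (1990): "Cube root asymptotics," *Annals of Statistics*, 18, 191–219.

MATTILA, P. (1995): *Geometry of sets and measures in Euclidean spaces*. Cambridge University Press.

ROUSSEEUW, P. (1984): "Least median of squares regression," *Journal of the American Statistical Association*, 79, 871–880.

## APPENDIX A. BASICS

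Assumptions A and B are maintained in appendices A to C, except in lemma B1. The letters $c,C$ denote positive constants whose values can change, and $\|\cdot\|_k$ is the $L^k$ norm.

Let $b$ be the subvector of $t$ that multiplies $z_i$, and let $t_0$ be the coefficient on the constant, with $t_0=0$ if there is none. We ignore the null set $b=0$. For $a=(t,e)\in\mathbb R^{d+1}$ let $r_i(a)=x_i^\top t-eu_i$ and $\sigma(a)=\|(b,e)\|$. Let $|b\wedge b'|$ be the area of the parallelogram spanned by $b$ and $b'$.

Integrating assumption B over affine subspaces shows that $(x_i^\top t,u_i)$, $(x_i^\top t,x_i^\top t',u_i)$, and $r_i(a)$ have densities bounded by

$$C\bar f(u)/\|b\|,\qquad C\bar f(u)/|b\wedge b'|,\qquad C/\sigma(a),\tag{8}$$

respectively, where the second requires $|b\wedge b'|>0$. By dominated convergence these densities are jointly continuous in their arguments and parameters. Further, $\mathbb P\{\|(z_i,u_i)\|>s\}\le C/s$.

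**Lemma A1.** *(i) $G_a^{-1}$ is Lipschitz on $[q/2,(1+q)/2]$ with constant $C\sigma(a)$. (ii) $G_a(s\|a\|)\le C\sqrt s$ for all $s>0$.*

*Proof.* For (i), rescale so that $\sigma(a)=1$. Choose $R$ with $\mathbb P\{\|(z_i,u_i)\|>R\}<\min(q,1-q)/2$. Since $f$ is bounded below on compact sets, the density of $b^\top z_i-eu_i$ is at least $c$ on $[-R,R]$. The event $|r_i(a)|\le s$ says that this variable lies in a certain interval. If $q/2\le G_a(s)\le(1+q)/2$ then the interval neither contains nor misses $[-R,R]$. So one of its endpoints lies in $[-R,R]$, and $G_a'(s)\ge c$.

For (ii), take $\|a\|=1$ and $s\le1/4$. If $\sigma(a)\ge\sqrt s$, use (8). Otherwise $|t_0|>3/4$, so $|r_i(a)|\le s$ implies $\|(z_i,u_i)\|\ge1/(2\sqrt s)$. □

A *sample window* at $a$ is the interval $(L,U)$ between order statistics $j<j'$ of $n'$ of the $|r_i(a)|$'s, where $n-2\le n'\le n$ and $j/n,j'/n\to q$. Its *weight* is $\nu=n/(j'-j)$. A *population window* has $L=G_a^{-1}(q)$, $U=G_a^{-1}(q+\eta_n)$, and $\nu=1/\eta_n$, where $0<\eta_n\to0$. In both cases we write $D=\nu(U-L)$. The *exact window* is the sample window of observations $2,\dots,n$ with $j=N-1$ and $j'=N$.

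**Lemma A2.** *For any window, any $k\geq1$, and all large $n$, uniformly in $a$,*

$$\|D\|_k\le C\sigma(a),\qquad\|1/L\|_k\le C/\|a\|.$$

*If $a\to a^*$ with $b^*\ne0$, then $L,U\xrightarrow{p}m(a^*)$, $\mathbb ED\to1/g(a^*)$, and*

$$\|D-1/g(a^*)\|_2\le C(j'-j)^{-1/2}+o(1).$$

*For population windows the first right hand side term is absent.*

*Proof.* For population windows, use lemma A1 and the continuity of the densities.

For sample windows, $G_a(L)$ and $G_a(U)$ are uniform order statistics. So $\nu\{G_a(U)-G_a(L)\}$ is a multiple of a beta variable, with bounded moments, mean tending to one, and variance at most $C/(j'-j)$. Lemma A1(i) then bounds $D$, except on an event of probability at most $C\exp(-cn)$.

On that event use $D\le2n\sigma(a)\Gamma_n$, where $\Gamma_n$ is the $\lceil c_1n\rceil$–th largest of the $\|(z_i,u_i)\|$'s and $c_1=\min(q,1-q)/2$. This inequality holds because $|r_i(a)|$ is within $\sigma(a)\|(z_i,u_i)\|$ of $|t_0|$. For large $s$ we have $\mathbb P(\Gamma_n>s)\le2^n(C/s)^{c_1n}$, so each moment of $\Gamma_n$ is eventually bounded. The Cauchy–Schwarz inequality completes the bound on $\|D\|_k$.

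By lemma A1(ii), $\mathbb P(L\le s\|a\|)\le2^n(C\sqrt s)^j$, which bounds $\|1/L\|_k$ since $j\ge qn/2$. Finally, $G_a(L),G_a(U)\xrightarrow{p}q$, and the mean value theorem gives $Dg(a^*)=\nu\{G_a(U)-G_a(L)\}\{1+o_p(1)\}$. The remaining claims follow by uniform integrability. □

**Lemma A3.** *Let $a\to a^*$ and $a'\to a'^*$ with $b^*,b'^*\ne0$. Suppose that $(r_i(a),r_i(a'))$ has a density whose supremum is $o(n)$. Then the exact windows at $a$ and $a'$ satisfy $\mathbb E(DD')\to1/\{g(a^*)g(a'^*)\}$.*

*Proof.* Fix $k$. Let $\bar D$ correspond to the window at $a$ between order statistics $N-k-1$ and $N+k$ of observations $2,\dots,n$, and let $\mathcal J$ index the $2k$ observations inside that window. Let $\mathcal F$ be generated by $\mathcal J$, by the observations outside $\mathcal J$, and, for $i\in\mathcal J$, by $u_i$, the sign of $r_i(a)$, and the part of $z_i$ orthogonal to $b$.

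Given $\mathcal F$, the observations in $\mathcal J$ are independent. Each has a density proportional to $f$ on a segment of length $O_p(1/n)$. These segments lie at distance $O_p(1)$ from the origin, because assumption B makes the distributions of $(z_i,u_i)$ given $|r_i(a)|=s$ tight for $(a,s)$ near $(a^*,m(a^*))$. Since $f$ is positive and continuous, the conditional densities are uniform up to factors $1+o_p(1)$. Hence $\mathbb E(D|\mathcal F)=\bar D+o_p(1)$.

Now move each observation in $\mathcal J$ to the midpoint of its segment. The resulting value $\tilde D'$ of $D'$ is $\mathcal F$–measurable, and we claim that $\mathbb P(\tilde D'\ne D')\to0$. The moves and the window lengths are $O_p(1/n)$. So it suffices that, for each fixed $C_1$ and with probability approaching one, no $i$ satisfies both

$$\big||r_i(a)|-L\big|\le C_1/n\quad\text{and}\quad\big||r_i(a')|-L'\big|\le C_1/n.$$

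Each of $L,L'$ lies weakly between the corresponding order statistics $N-2$ and $N-1$ of the other $n-2$ observations, which are independent of observation $i$. By lemma A2 and the density bound, the probability for a given $i$ is $o(n)O(n^{-2})$. A union bound proves the claim.

By uniform integrability, $\mathbb E\{(D-\bar D)\min(D',C_2)\}\to0$ for every $C_2$, and hence $\mathbb E\{(D-\bar D)D'\}\to0$. By lemma A2, $\mathbb E(\bar DD')$ is within $C/\sqrt k+o(1)$ of the asserted limit. Let $k\to\infty$. □

**Lemma A4.** *Suppose that there is no constant. Then $m(t,e)$ is continuously differentiable where $t\ne0$, and $\partial_em(t,0)=0$. Let $a,a'\to a^*$ with $t^*\ne0$ and $n\|a'-a\|\to\infty$. If $L,L'$ are the lower endpoints of the same sample window at $a$ and $a'$, then*

$$L'-L=\nabla m(a^*)^\top(a'-a)+o_p(\|a'-a\|).$$

*Proof.* Suppose that the first element of $t^*$ is nonzero, and let $\tilde z$ collect the other elements of $z$. Given $(\tilde z,u)$, the event $|r_i(a)|<s$ is an interval for the first element of $z$. The derivatives of its endpoints with respect to $(a,s)$ are locally bounded by $C(1+\|\tilde z\|+|u|)$, which is integrable against $(1+\|\tilde z\|)^{-p-1}\bar f(u)$.

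So $G_a(s)$ is continuously differentiable in $(a,s)$, and a change of size $\varrho$ in $(a,s)$ alters the event by a set of probability $O(\varrho)$. The implicit function theorem gives $\nabla m=-\partial_aG/g$. Further, $m$ is even in $e$ by assumption A.

Let $\varrho=\|a'-a\|$, fix $\eta\ne0$, and put $s=L+\nabla m(a^*)^\top(a'-a)+\eta\varrho$. Let $P$ be the distribution of one observation, $A=\{|r(a)|<L\}$, and $A'=\{|r(a')|<s\}$. Then

$$P(A)\xrightarrow{p}q,\qquad P(A\triangle A')=O_p(\varrho),\qquad P(A')-P(A)=\eta g(a^*)\varrho+o_p(\varrho).$$

Given $L$, the $j-1$ observations below it and the $n'-j$ above it are independent draws from $P(\cdot|A)$ and $P(\cdot|A^c)$. The number of observations in $A'$ therefore has conditional mean $j+n\varrho\{\eta g(a^*)+o_p(1)\}$ and conditional variance $O_p(n\varrho)$. With probability approaching one, then, $L'<s$ if $\eta>0$ and $L'\ge s$ if $\eta<0$. □

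## APPENDIX B. LINEARIZATION

**Lemma B1.** *Under the conditions of theorem 1, $\hat Z$ is continuous, $\hat S$ is odd and continuously differentiable, and*

$$\partial_i\hat S(v)=\int t\,\psi(x_i^\top t-v_i)\,I\{|x_i^\top t-v_i|=\hat M(t,v)\}dt.\tag{9}$$

*Proof.* The function $\hat M$ is Lipschitz in $v$ and satisfies $\hat M(t,v)\ge c\|t\|-\max_i|v_i|$, where $c>0$ depends on the regressors. For each $v$ and almost all $t$, the numbers $|x_i^\top t-v_i|$ are distinct, so their ranks are locally constant in $v$. Apply dominated convergence. Oddness follows from $\hat M(-t,-v)=\hat M(t,v)$. □

Under assumption A, these conditions hold almost surely for large $n$. Let $\epsilon_n=\sqrt{\alpha_n}$ and $\Delta=\hat S(\epsilon_n\mathbf u)/\epsilon_n$, to be read as $\sum_iu_i\partial_i\hat S(0)$ if $\epsilon_n=0$. By (2), lemma A2, and dominated convergence,

$$\hat\theta_{\alpha_n}-\theta_0=\Delta/\{Z_\epsilon+o_p(1)\}\qquad\text{if }\epsilon_n\to\epsilon<\infty.\tag{10}$$

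Consider a window at $(t,e)$ that does not involve observation 1, where $e\ge0$ is bounded. Its *kernel* is

$$T(t)=\frac{\nu u_1}2\int_{-1}^1\psi(x_1^\top t-seu_1)\,I\{L<|x_1^\top t-seu_1|<U\}ds.$$

If $e>0$ then, with $\varphi(r)=\exp[-\{\operatorname{median}(L,r,U)\}^2]$,

$$T(t)=\frac\nu{2e}\{\varphi(|x_1^\top t-eu_1|)-\varphi(|x_1^\top t+eu_1|)\}.\tag{11}$$

The *exact kernel* uses the exact window and $e=\epsilon_n$. For this kernel we write $Y=\int tT(t)dt$.

**Lemma B2.** *Let $Y_i^*=\chi(x_i,u_i;\{x_j\}_{j\ne i})$, where $\chi$ is odd in $u_i$ and symmetric in the $x_j$'s. Then*

$$\mathbb E\Big\|\Delta-\frac1n\sum_{i=1}^nY_i^*\Big\|^2\le\frac1n\mathbb E\|Y-Y_1^*\|^2.$$

*Proof.* Given the regressors and the $|u_i|$'s, the signs of the errors are independent and uniform. The vector $F=\Delta-n^{-1}\sum_iY_i^*$ is odd in these signs, so its conditional mean is zero. The Efron–Stein inequality then gives $\mathbb E\|F\|^2\le\sum_i\mathbb E\|(F-F^{(i)})/2\|^2$, where $F^{(i)}$ is $F$ with the $i$–th sign reversed.

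Observation 1 has rank $N$ precisely when its absolute residual lies in the exact window. Integrating (9) over $v_1$ from $-\epsilon_nu_1$ to $\epsilon_nu_1$ therefore gives $(F-F^{(1)})/2=(Y-Y_1^*)/n$. For $\epsilon_n=0$ this identity is immediate from (9). The result follows by exchangeability. □

Let $\mathbb E_1$ denote integration over observation 1 only, and let $\rho(t)=C(1+\|t\|)^{-d-4}$.

**Lemma B3.** *For any two kernels $T,T'$ and all large $n$,*

$$\big\|\mathbb E_1|T(t)T'(t')|\big\|_4\le\rho(t)\rho(t')/|b\wedge b'|.$$

*If $\nu'\le2/h_n$ or $e'\ge h_n/2$, as is true of the exact kernel, then the bound $\rho(t)\rho(t')/h_n$ also holds. If $|b\wedge b'|>0$ then*

$$\mathbb E_1\{T(t)T'(t')\}=DD'\operatorname{ave}\sum_{\iota,\iota'=\pm1}\iota\iota'\psi(r)\psi(r')\int u^2f_{t,t'}(\iota r+seu,\iota'r'+s'e'u,u)du,\tag{12}$$

*where the average is over $r\in(L,U)$, $r'\in(L',U')$, and $s,s'\in[-1,1]$.*

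*Proof.* Equation (12) is a change of variables. Let $\bar T$ be $T$ with $\psi$ replaced by one and the leading $u_1$ by $|u_1|$. Then $|T|\le2\exp(-L^2/2)\bar T$. By lemma A2, for large $n$ any given norm of $\exp(-L^2/2)$ is bounded by a multiple of any given negative power of $1+\|t\|$. By (8), $\mathbb E_1(\bar T\bar T')\le CDD'/|b\wedge b'|$. The first bound now follows from lemma A2 and Hölder's inequality.

Next, $\bar T\le\min(\nu|u_1|,D/e)$. Under the additional condition this gives $\bar T'\le2(|u_1|+D')/h_n$. Together with (8) it also gives

$$\mathbb E_1\{(1+|u_1|)\bar T\}\le CD/\max(\|b\|,e)\le CD/\sigma(t,e).$$

Apply lemma A2 and Hölder's inequality again. □

## APPENDIX C. TWO REGRESSORS

In this appendix the assumptions of theorem 4 hold. Let $\ell=\log(1/h_n)$ and $k_n=\lceil nh_n\ell\rceil$, so that $k_n\to\infty$ and $k_n/n\to0$. Choose $B$ larger than the maxima of $\|\nabla m(\omega)\|$ and $1/m(\omega)$ on the unit circle. With $R_i(t)$ the rank of $|x_i^\top t|$, define

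$$T_i^*(t)=\frac n{k_n}u_i\psi(x_i^\top t)\,I\{N\le R_i(t)<N+k_n\}\,I\{\|x_i\|\le B,\ |x_i^\top t|\ge\|t\|/B\}\tag{13}$$

and $Y_i^*=\int tT_i^*(t)dt$.

Apart from its last indicator, $T_1^*$ is the kernel with $e=0$ of the window between order statistics $N-1$ and $N+k_n-1$ of observations $2,\dots,n$. Its weight is eventually at most $1/h_n$, so both bounds of lemma B3 apply.

**Lemma C1.** *Each of $\mathbb E(YY^\top)$, $\mathbb E(YY_1^{*\top})$, and $\mathbb E(Y_1^*Y_1^{*\top})$ equals $\ell\Sigma+o(\ell)$.*

*Proof.* Each has the form $\iint tt'^\top\mathbb E\{T(t)T'(t')\}dt\,dt'$. Write $t=\lambda\omega$ and $t'=\lambda'\omega'$, where $\lambda>0$, $\lambda'\in\mathbb R$, and $\omega'=\omega\cos\delta+\omega^\perp\sin\delta$ with $|\delta|<\pi/2$. The Jacobian is $\lambda|\lambda'|$.

By lemma B3, the ranges $|\delta|\le h_n$ and $|\delta|\ge1$ contribute $O(1)$. On the remaining range substitute $\delta=\pm h_n^\beta$ with $0<\beta<1$, so that $|d\delta|=\ell|\delta|d\beta$. After division by $\ell$, the integrand is dominated by $C\lambda|\lambda'|\rho(t)\rho(t')$.

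Fix $(\lambda,\lambda',\omega,\beta)$ with $\lambda'\neq0$. Then $\delta\to0$, $n|\delta|\to\infty$, and $h_n\ell=o(|\delta|)$. We show that

$$|\delta|\,\mathbb E\{T(t)T'(t')\}\to\psi\{\lambda m(\omega)\}\,\psi\{\lambda'm(\omega)\}\,\gamma(\omega)/g^2(\omega).\tag{14}$$

The density in (12) equals $f(x,u)/|\lambda\lambda'\sin\delta|$, where $x$ solves

$$x^\top\omega=(\iota r+seu)/\lambda,\qquad x^\top\omega'=(\iota'r'+s'e'u)/\lambda'.$$

The window lengths and $e,e'$ are $o_p(|\delta|)$. So lemma A4, applied at $(\omega,e/\lambda)$ and $(\omega',e'/\lambda')$, yields

$$r'/|\lambda'|-r/\lambda=\delta\,\nabla m(\omega)^\top\omega^\perp+o_p(|\delta|),\qquad r/\lambda\xrightarrow{p}m(\omega).$$

If $\iota'=\iota\operatorname{sgn}\lambda'$, it follows by Euler's identity that

$$x\xrightarrow{p}\iota\big[m(\omega)\omega+\{\nabla m(\omega)^\top\omega^\perp\}\omega^\perp\big]=\iota\nabla m(\omega).$$

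The last indicator in (13) equals one near that point. For the other two sign pairs $\|x\|\xrightarrow{p}\infty$, so $f(x,u)\xrightarrow{p}0$.

These limits are uniform in $r,r',s,s'$ for each $u$, and $f(x,u)\le\bar f(u)$. Hence $|\delta|$ times the average in (12) is bounded and converges in probability to $\psi\{\lambda m(\omega)\}\psi\{\lambda'm(\omega)\}\gamma(\omega)/|\lambda\lambda'|$.

Further, $\mathbb E(DD')\to|\lambda\lambda'|/g^2(\omega)$. This follows from lemma A3 and (8) if both kernels are exact, and from lemma A2 otherwise. Since $DD'$ is uniformly integrable, (14) holds.

Finally, $\int_0^\infty\lambda^2\psi(\lambda m)d\lambda=m^{-3}$. The two signs of $\lambda'$ and the two signs of $\delta$ give the factor four in $\Sigma$. □

**Lemma C2.** *For every $v\in\mathbb R^2$, $\mathbb E\{(v^\top Y_1^*)^2(v^\top Y_2^*)^2\}=\ell^2(v^\top\Sigma v)^2+o(\ell^2)$.*

*Proof.* For $i=1,2$, obtain $\tilde T_i$ from (13) by replacing the rank condition with the condition that $|x_i^\top t|$ lie between order statistics $N-2$ and $N+k_n-1$ of observations $3,\dots,n$. One observation changes a rank by at most one. So

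$$|T_i^*|\le|\tilde T_i|,\qquad|T_i^*-\tilde T_i|\le(|T_i^-|+|T_i^+|)/k_n,$$

where $T_i^-,T_i^+$ are the kernels, with weight $n$, of the first and last spacings of that window. Given observations $3,\dots,n$, the kernels $\tilde T_1,T_1^\pm$ are independent of $\tilde T_2,T_2^\pm$.

The moment in question is an integral of $\mathbb E\{T_1^*(t_1)T_1^*(t_2)T_2^*(t_3)T_2^*(t_4)\}$. Use the coordinates of lemma C1 for each of the pairs $(t_1,t_2)$ and $(t_3,t_4)$. By conditional independence and the Cauchy–Schwarz inequality, the bounds of lemma B3 for the two pairs multiply.

Hence the region in which either angle lies outside $(h_n,1)$ in absolute value contributes $O(\ell)$. On the remaining region, replacing $T_i^*$ by $\tilde T_i$ costs $O(\ell^2/k_n)$.

After that replacement the conditional expectation factors. By lemma A2 the $D$'s now converge in probability to constants. So, by the proof of lemma C1, each factor times its absolute angle converges in probability to the corresponding limit in (14). The product is bounded in $L^2$ by lemma B3. Apply dominated convergence. □

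**Lemma C3.** $\mathbb E\|Y_1^*\|^3=O(\sqrt n\,\ell)$.

*Proof.* Let $E_\omega$ be the event that both indicators in $T_1^*(\omega)$ equal one, and let $\Lambda=(n/k_n)\int I(E_\omega)d\omega$. Integrating along rays gives $\|Y_1^*\|\le B^3|u_1|\Lambda$. Since $\mathbb E(|u_1|^3\,|\,x_1)$ is bounded on $\|x_1\|\le B$, it suffices to bound $\mathbb E\Lambda^3$.

By (8) and lemma A2,

$$(n/k_n)^2\,\mathbb P(E_\omega\cap E_{\omega'})\le C\min(1/h_n,1/|\omega\wedge\omega'|),$$

so $\mathbb E\Lambda^2=O(\ell)$.

Condition on $x_1=x$ with $\|x\|\le B$, and take pairwise nonparallel $\omega_1,\omega_2,\omega_3$ with $|x^\top\omega_l|\ge1/B$. The points $t_l=\omega_l/(x^\top\omega_l)$ lie on the line $x^\top t=1$ and have norms in $[1/B,B]$. Let $x^\perp$ be a unit vector orthogonal to $x$, and label the points so that $\beta_l=t_l^\top x^\perp$ is increasing in $l$. Then $R_1(\omega_l)-1$ is the number of other observations in $A_l=\{z:|z^\top t_l|<1\}$.

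The set $A_1\cap A_2\cap A_3$ contains the open ball of radius $1/B$ around the origin. The set $(A_1\cap A_2)\setminus A_3$ contains the triangle

$$\{\xi x+\zeta x^\perp:\ 0<\zeta<1/(4B),\ \ 1-\zeta\beta_3<\xi<1-\zeta\beta_2\},$$

because there $1/2<z^\top t_1<z^\top t_2<1<z^\top t_3$. The triangle lies in a fixed bounded set and has area $\|x\|\,\|t_3-t_2\|/(32B^2)\ge c|\omega_2\wedge\omega_3|$. So $\pi_3=P(A_3|A_1\cap A_2)$ satisfies $\pi_3(1-\pi_3)\ge c|\omega_2\wedge\omega_3|$.

Condition further on which observations lie in $A_1\cap A_2$, and on the values of those that do not. This determines $E_{\omega_1}$ and $E_{\omega_2}$. It leaves $R_1(\omega_3)$ equal to a constant plus a binomial variable with success probability $\pi_3$. The number of trials exceeds $cn$, except with probability at most $\exp(-cn)$.

Binomial point probabilities are at most $C$ divided by the standard deviation. Hence

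$$\mathbb P(E_{\omega_1}\cap E_{\omega_2}\cap E_{\omega_3}|x)\le\frac{Ck_n}{\sqrt{n|\omega_2\wedge\omega_3|}}\,\mathbb P(E_{\omega_1}\cap E_{\omega_2}|x)+\exp(-cn).$$

Sum over the six labelings and integrate. Since $\int|\omega_2\wedge\omega_3|^{-1/2}d\omega_3<\infty$, we obtain $\mathbb E\Lambda^3\le C\sqrt n\,\mathbb E\Lambda^2+o(1)$. □

## APPENDIX D. THEOREMS

*Proof of theorem 1.* Equation (2) is an algebraic identity, so we may take $\theta_0=0$ and $u_i=y_i$. By lemma B1 the limit exists and has weights $w_i=\partial_i\hat S(0)/\hat Z(0)$.

If $F$ is positively homogeneous of degree $k$, polar coordinates give

$$\int F(t)\exp\{-\hat M^2(t,0)\}dt=\Gamma\{1+(d+k)/2\}\int_{\hat K}F(t)dt.$$

Using this with $k=2$ in (9) and with $k=0$ for $\hat Z(0)$ yields (3). Every $\hat\theta_\alpha$ is regression equivariant, hence so is the limit, and $\sum_iw_ix_i^\top=I_d$. Finally, polar coordinates also give $\int_{\hat K_i}\hat M^2(t,0)dt=d|\hat K_i|/(d+2)$. □

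*Proof of theorem 2.* By lemma B2 with $Y_i^*=0$ and lemma B3,

$$n\,\mathbb E\|\Delta\|^2\le\iint\|t\|\|t'\|\rho(t)\rho(t')\min(1/h_n,1/|b\wedge b'|)\,dt\,dt'.$$

The right hand side is at most $C/h_n$. If $p\ge2$ then $1/\|b\|$ is locally integrable, and polar coordinates for $b,b'$ give the bound

$$C\int_0^\pi\min(1/h_n,1/\sin\delta)\sin^{p-2}\delta\,d\delta\le C\kappa_n.$$

Apply (10) along subsequences on which $\epsilon_n$ converges. □

*Proof of theorem 3.* Let $\epsilon=\sqrt\alpha$. Let $Y^\eta$ be $\int tT(t)dt$ for the kernel of the population window with weight $1/\eta$ and $e=\epsilon$. Take positive sequences $\eta_n,\eta_n'\to0$, and consider the cross moment of any two, possibly equal, of $Y$, $Y^{\eta_n}$, and $Y^{\eta_n'}$.

Fix $t,t'$ with $|b\wedge b'|>0$. The average in (12) is bounded. It converges in probability to its value at $r=m(t,\epsilon)$, $r'=m(t',\epsilon)$, and $e=e'=\epsilon$. By lemmas A2 and A3, $\mathbb E(DD')\to1/\{g(t,\epsilon)g(t',\epsilon)\}$. So $\mathbb E\{T(t)T'(t')\}$ has the same limit for every choice of the two kernels.

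Since $p\ge3$, the first bound of lemma B3 is integrable against $\|t\|\|t'\|$. All cross moments therefore have the same limit, which for $\epsilon=0$ is $Z_0^2$ times the right hand side of (6). It follows that $Y^\eta$ is Cauchy in $L^2$ as $\eta\downarrow0$, and that $Y$ converges in $L^2$ to its limit.

For $\epsilon=0$ that limit is $Z_0\mathscr I_0(x_1,u_1)$ by definition. For $\epsilon>0$, by (11) the kernel of $Y^\eta$ converges to

$$\frac{\psi\{m(t,\epsilon)\}}{2\epsilon g(t,\epsilon)}\big[I\{|x_1^\top t-\epsilon u_1|\le m(t,\epsilon)\}-I\{|x_1^\top t+\epsilon u_1|\le m(t,\epsilon)\}\big],$$

and it is bounded by $2\exp(-L^2/2)D/\epsilon\le\rho(t)/\epsilon$. Because $m$ and $g$ are even in $t$, the limit of $Y^\eta$ is $Z_\epsilon\mathscr I_\alpha(x_1,u_1)$.

In either case the limit is odd in $u_1$. Lemma B2 with $Y_i^*=Z_\epsilon\mathscr I_\alpha(x_i,u_i)$, equation (10), and the central limit theorem give the expansion and the limit distribution.

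Finally, if maps $F_n$ from $[0,\infty)$ into a metric space satisfy $F_n(\alpha_n)\to F(\alpha)$ whenever $\alpha_n\to\alpha$, then $F$ is continuous and the convergence is locally uniform. This gives the last two claims. □

*Proof of theorem 4.* By lemmas B2 and C1, $\Delta=n^{-1}\sum_iY_i^*+o_p(\sqrt{\ell/n})$. Fix $v\in\mathbb R^2$, and let $\xi_i=(v^\top Y_i^*)^2/\ell$ and $s^2=v^\top\Sigma v$. The $\xi_i$'s are exchangeable. By lemmas C1 to C3,

$$\mathbb E\xi_1\to s^2,\qquad\mathbb E(\xi_1\xi_2)\to s^4,\qquad\mathbb E\{\xi_1I(\xi_1>n/\sqrt\ell)\}=O(\ell^{-1/4}).$$

So the average of the variables $\xi_iI(\xi_i\le n/\sqrt\ell)$ has mean $s^2+o(1)$. Its second moment is at most $\mathbb E\xi_1/\sqrt\ell+\mathbb E(\xi_1\xi_2)=s^4+o(1)$. Hence $n^{-1}\sum_i\xi_i\xrightarrow{p}s^2$ and $\max_i\xi_i/n\xrightarrow{p}0$.

Given the regressors and the $|u_i|$'s, $(n\ell)^{-1/2}\sum_iv^\top Y_i^*$ is a sum of independent signs with coefficients $\sqrt{\xi_i/n}$. Lindeberg's theorem, applied conditionally, gives the limit $N(0,s^2)$. Conclude with (10) and $Z_0=|K|$. □

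*Proof of theorem 5.* Write $\epsilon=\epsilon_n$, so that $h_n/\epsilon\to1$. Let $\hat m_i$ be order statistic $N-1$ of $\{|x_j|\}_{j\ne i}$, and define

$$T_i^*(t)=\frac{\operatorname{sgn}(x_iu_i)}{2\epsilon g_1}|t|\psi(tm_1)\,I\big\{|t|\,\big||x_i|-\hat m_i\big|<\epsilon|u_i|\big\}.$$

Then $Y_i^*=\int tT_i^*(t)dt=\operatorname{sgn}(x_iu_i)J_i/\epsilon$, where

$$J_i=J\Big(\frac{\big||x_i|-\hat m_i\big|}{\epsilon|u_i|}\Big),\qquad J(s)=\frac1{g_1}\int_0^{1/s}t^2\psi(tm_1)dt.$$

We first show that $\epsilon\,\mathbb E(Y-Y_1^*)^2\to0$. Fix $t\ne0$. Let $T$ be the exact kernel, let $D_t$ belong to its window, and put $T^\dagger(t)=g_1D_tT_1^*(t)/|t|$. By lemmas A2 and A4, both $L$ and $U$ are within $\epsilon\varpi$ of $|t|\hat m_1$, where $\varpi=o_p(1)$ does not depend on observation 1.

If $|x_1t|>\epsilon|u_1|$, the two arguments of $\varphi$ in (11) are $|x_1t|\pm\epsilon|u_1|$. The kernel is zero when they lie on the same side of the window. When they lie on opposite sides, it equals $\operatorname{sgn}(x_1u_1t)D_t\psi(|t|m_1)\{1+o_p(1)\}/(2\epsilon)$.

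So $T=T^\dagger\{1+o_p(1)\}$, uniformly in observation 1, outside two events. The first is that $|t|\,\big||x_1|-\hat m_1\big|$ is within $\epsilon\varpi$ of $\epsilon|u_1|$. The second is that $2\epsilon|u_1|\ge\min(L,|t|\hat m_1)$. Outside the second event, both kernels vanish when $|x_1t|\le\epsilon|u_1|$.

Given the other observations, these two events have probability $o_p(\epsilon)$ by assumption B. Both kernels are bounded by $CD_t/\epsilon$. Hence $\epsilon\,\mathbb E_1(T-T^\dagger)^2=o_p(1)$, and its expectation tends to zero by the moment bounds in lemmas A2 and B3.

For $t\ne t'$, the density of $(r_i(t,\epsilon),r_i(t',\epsilon))$ is at most $C/(\epsilon|t-t'|)=o(n)$. Lemmas A2 and A3 thus give

$$\mathbb E\{(g_1D_t/|t|-1)(g_1D_{t'}/|t'|-1)\}\to0.$$

Moreover, $\epsilon\,\mathbb E_1\{T_1^*(t)T_1^*(t')\}$ is bounded and converges in probability to a constant. Therefore

$$\epsilon\,\mathbb E[\{T(t)-T_1^*(t)\}\{T(t')-T_1^*(t')\}]\to0.$$

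By lemma B3 and the definition of $T_1^*$, the left hand side is dominated by $C\rho(t)\rho(t')$. So $\epsilon\,\mathbb E(Y-Y_1^*)^2\to0$, and lemma B2 yields

$$\sqrt{n\epsilon}\,\Delta=(n\epsilon)^{-1/2}\sum_i\operatorname{sgn}(x_iu_i)J_i+o_p(1).$$

Now condition on order statistics $N-1$ and $N$ of all the $|x_j|$'s, and on which observations lie below, at, and above them. This fixes every $\hat m_i$ and leaves the other $n-2$ observations independent. The two order statistics converge to $m_1$ and differ by $o_p(\epsilon)$. A change of variables shows that $(n\epsilon)^{-1}\sum_iJ_i^2$ has conditional mean $2\gamma_1\int_0^\infty J^2(s)ds+o_p(1)$. Because $J$ is bounded, its conditional variance is $O_p\{1/(n\epsilon)\}$ and each term is $O\{1/(n\epsilon)\}$.

Lindeberg's theorem now applies as in the proof of theorem 4. The stated variance follows from (10), $Z_0=\sqrt\pi/m_1$, and

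$$\int_0^\infty J^2(s)ds=\frac4{g_1^2m_1^5}\int_0^\infty\!\!\int_0^\infty\frac{t^3s^3\exp(-t^2-s^2)}{\max(t,s)}dt\,ds=\frac{\sqrt\pi(16-7\sqrt2)}{16g_1^2m_1^5}.\qquad\square$$

*Proof of theorem 6.* Let $\bar z=\max_i|z_i|$, and let $\mu$ index the $N$–th smallest $z_i$. On the triangle $\{0<t_0\le1/2,\ 0<b\le t_0/\bar z\}$, the numbers $t_0+bz_i$ lie in $[0,1]$ and are ordered like the $z_i$'s. So the triangle is contained in $\hat K_\mu$. Its area is $1/(8\bar z)$, and theorem 1 gives $x_\mu^\top w_\mu\ge1/(4\bar z|\hat K|)$.

Reversing the sign of $u_\mu$ preserves the distribution of the data and changes $x_\mu^\top(\hat\theta_0-\theta_0)$ by $2x_\mu^\top w_\mu|u_\mu|$ in absolute value. So with probability at least one half,

$$\|\hat\theta_0-\theta_0\|\ge\frac{|u_\mu|}{4\bar z\,|\hat K|\,\|x_\mu\|}.$$

Now $\|x_\mu\|$ and $|\hat K|=\hat Z(0)$ are $O_p(1)$. So is $1/|u_\mu|$, because the conditional error density is bounded for $z$ in compact sets. □

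*Proof of theorem 7.* By affine equivariance take $\Omega=I_d$. Then $\mathscr V_0$ is a multiple of $I_d$, $m(t)=\tau\|t\|$, and $g(t)=2\phi(\tau)/\|t\|$, where $\phi$ is the standard normal density.

Let $\varrho$ be the cosine of the angle between $t$ and $t'$. Mehler's formula states that the standard bivariate normal density with correlation $|\varrho|<1$ equals $\phi(r)\phi(r')\sum_k\varrho^k\mathrm{He}_k(r)\mathrm{He}_k(r')/k!$. Therefore

$$\frac{H(t,t')}{g(t)g(t')}=\varsigma^2\sum_{j\ge0}\frac{\varrho^{2j+1}\mathrm{He}_{2j+1}^2(\tau)}{(2j+1)!}.$$

Take the trace in (6), after which all terms are nonnegative. Radially, $Z_0^{-1}\int\|t\|\psi(\tau\|t\|)dt=d/\tau$. For independent uniform directions,

$$\mathbb E\varrho^{2j+2}=\frac{1\cdot3\cdots(2j+1)}{d(d+2)\cdots(d+2j)}.$$

This gives the series in (7), which converges at $d=3$ by theorem 3. Each of its terms is nonincreasing in $d$. The terms with $j\ge2$ sum to at most $35/\{(d+2)(d+4)\mathscr E_3\}$, and $\mathrm{He}_3(\tau)=\tau(\tau^2-3)$ gives the term with $j=1$. □
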